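# Limits of Oracle Dataweighting for Interpolating Linear Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Driss et al. (2026) prove that choosing the training subset with the smallest target loss removes every corrupted example once the corruption size $\delta$ tends to infinity, even with one target example. We determine how far this guarantee extends. We consider linear prediction with $n$ source examples, $n'$ Gaussian target examples, dimension $O(n)$, and mild regularity conditions on the source.

For *every* learner that interpolates its training subset, we prove a selection law. When $n'=o(n)$, the squared-loss oracle avoids any family of subsets that is exponentially unlikely under the weights $\text{risk}^{-n'/2}$. In the model of Driss et al., with dimension $\gamma n$ for $\gamma>1$ and $\delta$ bounded below, this gives an all-or-nothing threshold at $n'\log(n\delta)=\kappa n$ for an explicit constant $\kappa$. Above it, the selected subset is entirely clean. Below it, the subset is as corrupted as a random one. If we keep the learner and use a Bradley–Terry target loss, no corruption size suffices: filtering requires order $n$ target examples even as $\delta\to\infty$.

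## 1 Introduction

Training pools are often large and unreliable, while trusted data is scarce. Dataweighting uses a small trusted *target set* to decide which examples in the pool to train on [RZYU18, EIC+25]. Driss et al. [DFA+26] apply this idea to reward models, and they explain its benefits through an oracle that returns the subset of a given size with the smallest target loss.

One of their guarantees is especially strong. In a linear model where half of the source labels are wrong by $\pm\delta$, the oracle returns an entirely clean subset with probability $1-e^{-\Omega(n)}$ as $\delta\to\infty$. One target example suffices, and the bound improves as the pool grows.

The guarantee does not say how large $\delta$ must be. A larger pool also contains exponentially more contaminated subsets, any of which might fit the target set by chance. In addition, the guarantee concerns squared loss, while most of their experiments score models by Bradley–Terry loss. We therefore ask:

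> *Which subset does the dataweighting oracle select, and what does it take for that subset to be clean?*

**Contributions.** We answer these questions for linear predictors with Gaussian target inputs and dimension $O(n)$, under the source conditions of Section 2.

1. **A selection law for all interpolating learners.** Under squared loss, the oracle's choice is governed on the exponential scale by the distribution that weights each subset by its population risk to the power $-n'/2$.
2. **A sharp filtering threshold.** In the model of [DFA+26] with dimension $\gamma n$, $\gamma>1$, filtering succeeds above $n'\log(n\delta)=\kappa n$ and fails completely below it. With a fixed target set, $\delta$ must be exponential in $n$.
3. **A reversal under Bradley–Terry target loss.** If $n'$ is at most a small multiple of $n$, the selected model is, up to a constant, as bad as any exponentially large group of candidates with similar risk. In the same model, a constant fraction of the selected examples is then corrupted, however large $\delta$ is.

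The main tool is a geometric estimate. An $m$-dimensional Gaussian projection of *any* $N$ well-separated points in the unit ball comes within order $N^{-1/m}$ of the origin, however correlated the points are.

Section 3 presents the results informally, and Section 4 compares them with earlier work. Appendix A contains the formal statements and proofs.

## 2 Selecting subsets with a small target set

### 2.1 Problem statement

We observe independent source examples $(x_i,y_i)_{i=1}^n$ with design matrix $X\in\mathbb R^{n\times d}$. Independently, we draw i.i.d. target inputs $z_1,\dots,z_{n'}\sim\mathcal N(0,\Sigma)$, where $\Sigma\succ0$. The true parameter is $\beta^*$, and population risk is
$$R(\beta)=\|\Sigma^{1/2}(\beta-\beta^*)\|^2 .$$
We assume that, for a constant $L\ge1$:

- **(A1)** $d\le Ln$, and $\|X\Sigma^{-1/2}\|_{\rm op}\le L\sqrt n$ with probability tending to one.
- **(A2)** $\mathbb P\{|y_i-x_i^\top\beta|\le t\sqrt{R(\beta)}\}\le Lt$ for all $i$, all $\beta\ne\beta^*$ and all $t>0$.

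Both conditions hold if $d=O(n)$, $x_i\sim\mathcal N(0,\Sigma)$, and the label error $y_i-x_i^\top\beta^*$ takes boundedly many values. The error may depend arbitrarily on $x_i$. Indeed, $x_i^\top(\beta-\beta^*)$ has variance $R(\beta)$, so a union bound over the error values gives (A2).

**Learners.** Fix $\alpha\in(0,1)$ and let $k=\lfloor\alpha n\rfloor$. An *interpolating learner* assigns to each $k$-subset $S$ a vector $\beta_S$ with $x_i^\top\beta_S=y_i$ for all $i\in S$. This vector may be any measurable function of the examples in $S$ and of independent randomness. We write $R_S=R(\beta_S)$ and assume $R_S>0$.

**Oracles.** The oracle of [DFA+26] returns
$$\widehat S\in\arg\min_{|S|=k}\ \sum_{j=1}^{n'}\big(z_j^\top\beta_S-z_j^\top\beta^*\big)^2 .$$

We also study a target set of preferences. Here $z_j$ is the feature difference between two responses. Its label $t_j\in\{\pm1\}$ equals $1$ with probability $\sigma(z_j^\top\beta^*)$, where $\sigma$ is the logistic function. The Bradley–Terry oracle returns
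$$\widehat S_{\rm BT}\in\arg\min_{|S|=k}\ \sum_{j=1}^{n'}\log\big(1+e^{-t_jz_j^\top\beta_S}\big).$$
Both target losses are minimized in population by $\beta^*$. Ties may be broken arbitrarily.

### 2.2 The two-signal model

The filtering theorem of [DFA+26] uses the following instance. Inputs in both domains are $x=(g,\sqrt{\lambda/D}\,h)$, with independent $g\sim\mathcal N(0,I_2)$ and $h\sim\mathcal N(0,I_D)$. The true parameter is $\beta^*=e_1$, and source labels are
$$y=g_1+\delta\chi,\qquad \chi=\operatorname{sign}(g_2)\,\mathbf 1\{h_1>0\}.$$
The learner is minimum-norm interpolation. Let $J(S)$ count the corrupted examples in $S$, namely those with $\chi\ne0$.

Whenever we use this model, we fix $\lambda>0$, $\alpha\in(0,1/2)$ and $\delta_0>0$, and assume
$$D/n\to\gamma\in(1,\infty),\qquad \delta\ge\delta_0 .$$
Conditions (A1) and (A2) then hold uniformly in $\delta$.

## 3 What the oracle selects

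**A selection law.** A model with risk $R$ has average target loss below $\epsilon^2$ with probability roughly $(\epsilon/\sqrt R)^{n'}$. If the candidates were independent, this would suggest that the winner is drawn from
$$\pi(S)=\frac{R_S^{-n'/2}}{\sum_{S'}R_{S'}^{-n'/2}} .\tag{1}$$
The candidates are in fact strongly correlated, since they share training data and an arbitrary learner. Theorem A.3 shows that the prediction nevertheless holds on the exponential scale.

**Informal Theorem 3.1.** *Assume (A1), (A2) and $n'=o(n)$. For every interpolating learner, any property of subsets that fails with probability $e^{-\Omega(n)}$ under $\pi$ holds for $\widehat S$ with probability tending to one.*

The key observation is that an interpolator fits its own examples exactly but rarely comes close on unseen ones. Substantially different subsets therefore produce well-separated models, to which the geometric estimate applies.

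For example, suppose that all risks lie within a factor $\operatorname{poly}(n)$ of one another and $n'=o(n/\log n)$. Then the oracle changes the proportion of corrupted, synthetic or in-domain examples by only $o(1)$ (Corollary A.4).

**Filtering severe corruption.** Let $\operatorname{Ent}$ be the binary entropy in nats, and define
$$\kappa(\alpha)=\operatorname{Ent}(\alpha)-\tfrac12\operatorname{Ent}(2\alpha)>0 .$$
When half of the pool is clean, a fraction $e^{-\kappa(\alpha)n+o(n)}$ of the $k$-subsets is clean. Theorem A.6 formalizes the following result.

**Informal Theorem 3.2.** *In the two-signal model of Section 2.2, fix $\varepsilon>0$. With probability tending to one,*
$$
\begin{aligned}
n'\log(n\delta)\le(\kappa(\alpha)-\varepsilon)n&\ \Longrightarrow\ J(\widehat S)=(\tfrac12+o(1))k,\\
n'\log(n\delta)\ge(\kappa(\alpha)+\varepsilon)n&\ \Longrightarrow\ J(\widehat S)=0 .
\end{aligned}
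$$

Clean subsets have risk of order $n^{-2}$, while typical subsets have risk of order $\delta^2$. Under (1), each clean subset thus has an advantage of about $(n\delta)^{n'}$, which must offset its rarity.

With $\alpha=1/4$ and four target examples, the critical corruption size is about $e^{0.054n}$. In particular, the limits in [DFA+26] cannot be exchanged. For any fixed $n'$ and $\delta$, the probability of a clean selection tends to zero as $n\to\infty$.

**Changing the target objective.** Squared loss rewards models whose errors on the target set happen to vanish. Bradley–Terry loss also rewards *large* errors that happen to agree with the observed preferences. Theorem A.8 and Corollary A.9 formalize the consequence.

**Informal Theorem 3.3.** *Assume (A1), (A2), $\|\Sigma^{1/2}\beta^*\|=O(1)$, and $n'\le cn$ for a small constant $c$. For every interpolating learner, if exponentially many subsets have risk of order $r^2$, then $\widehat S_{\rm BT}$ has risk $\Omega(r^2)$ with probability at least $0.99$.*

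*In the two-signal model, it follows that $J(\widehat S_{\rm BT})=\Omega(n)$ with this probability, for every $\delta\ge\delta_0$. With $n'\ge2n$, filtering is restored as $\delta\to\infty$.*

Among the high-risk subsets, we find one that raises every target margin by order $r\sqrt{n/n'}$. A model close to $\beta^*$ cannot match this.

**Scope.** Our results concern global optimization over subsets, with an inner learner that interpolates real-valued labels. They do not cover early-stopped metagradient descent or Bradley–Terry training of the inner model. They are consistent with the bias-correction and covariate-shift theorems of [DFA+26], which send $D\to\infty$ before $n$.

## 4 Related work

**Dataweighting.** The closest work is [DFA+26], from which we take the oracle and the two-signal model. Their filtering proof treats each contaminated subset separately at fixed $n$. We account for the competition among exponentially many subsets. Ivanova and Ablin [IA23] identify a different failure, in which warm-started bilevel dynamics produce overly sparse weights. The failures here occur at the exact optimum.

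**Overfitting a validation set.** It has long been known that the best of many candidates can overfit held-out data [Ng97]. For subset selection, Inane et al. [IHDM26] construct classification problems on which every learner and selector have worst-case excess risk $\Omega(n/(n+n'))$. Their bound covers all selectors on a specially built family. Ours covers the two oracles on every instance satisfying (A1) and (A2), describes the selected subset, and gives an exact threshold constant.

**Number partitioning and perceptrons.** Treating correlated costs as independent is the random-energy heuristic for number partitioning [Mer00], made rigorous there in [BCMN09]. For the hypercube, the scale $N^{-1/m}$ is known from Gaussian vector balancing [TMR20]. Those analyses use the explicit overlaps of hypercube points, which an arbitrary learner does not provide. Proposition A.2 assumes only separation.

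We borrow several ideas for the proofs. Adding one constraint at a time comes from the perceptron literature [Tal11, PX21, NS23], and Lemma A.7 adapts Talagrand's argument for random half-spaces. Passing to a dense cap to shrink an enclosing ball appears in data-dependent hashing [AR15]. Our extremal version of that step resembles the use of spread families in [ALWZ21].

## A Formal results and proofs

### A.1 Notation and standard facts

Write $\Delta_S=\Sigma^{1/2}(\beta_S-\beta^*)$, so that $R_S=\|\Delta_S\|^2$. Let $U$ be the standard Gaussian matrix with rows $u_j=\Sigma^{-1/2}z_j$. Then $\widehat S$ minimizes $\|U\Delta_S\|$.

"Source data" includes the learner's randomness. A set is *$\nu$-separated* if it lies in the unit ball and its pairwise distances are at least $\nu\in(0,1]$. Constants $c,C>0$ may change between lines, but never depend on $n,n',d$ or $\delta$.

We use four standard facts; see [Ver18] for (F1) and (F3).

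- **(F1)** For $a\le b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+t$ of $\sqrt b$, except with probability $2e^{-t^2/2}$.
- **(F2)** A chi-square variable with $m$ degrees of freedom is at most $tm$ with probability at most $(et)^{m/2}$ (Chernoff).
- **(F3)** If $V$ is $\nu$-separated and $u$ is standard Gaussian, then $\mathbb E\max_{v\in V}\langle u,v\rangle\ge c\nu\sqrt{\log|V|}$ (Sudakov). The maximum falls $t$ below its mean with probability at most $e^{-t^2/2}$.
- **(F4)** Mark some source examples. The marked fraction of a uniform $k$-subset differs from that of the pool by more than $t$ with probability at most $2e^{-2kt^2}$ (Hoeffding).

### A.2 Interpolation separates the candidates

The general theorems use interpolation only through the following lemma.

**Lemma A.1 (Separation).** *Assume (A1) and (A2). For each $\eta>0$ there is $\nu=\nu(\eta,L)>0$ such that the following holds with probability tending to one over the source data. For every $r>0$, every family $\mathcal F$ of $k$-subsets with $r\le\|\Delta_S\|\le2r$ has a subfamily of size at least $e^{-\eta n}|\mathcal F|$ whose vectors $\Delta_S/(2r)$ are distinct and $\nu$-separated.*

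*Proof.* Choose $\zeta\in(0,1/8)$ with $\operatorname{Ent}(4\zeta)\le\eta$, and $t>0$ with $(Lt)^\zeta\le1/8$.

Fix $S$. The examples outside $S$ are independent of $\beta_S$. By (A2), the probability that at least $\zeta n$ of them satisfy $|y_i-x_i^\top\beta_S|\le t\|\Delta_S\|$ is at most $2^n(Lt)^{\zeta n}\le4^{-n}$. With probability at least $1-2^{-n}$, this happens for no $S$. Assume also the norm bound in (A1).

Let $S,S'\in\mathcal F$ have $|S'\setminus S|\ge2\zeta n$. Since $\beta_{S'}$ interpolates, at least $\zeta n$ indices $i\in S'\setminus S$ satisfy
$$|x_i^\top(\beta_{S'}-\beta_S)|=|y_i-x_i^\top\beta_S|>tr .$$
Hence $L\sqrt n\,\|\Delta_{S'}-\Delta_S\|\ge tr\sqrt{\zeta n}$, which gives separation $\nu=t\sqrt\zeta/(2L)$.

Each $S$ has at most $e^{\operatorname{Ent}(4\zeta)n}\le e^{\eta n}$ subsets within symmetric difference $4\zeta n$. Greedy selection gives the subfamily. ∎

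### A.3 Random projections of separated sets

We next show that separated candidates fit a Gaussian target set as well as independent candidates would, up to a constant factor.

**Proposition A.2 (Near-zero loss).** *For each $\nu$ there is $C_\nu$ with the following property. Let $V\subset\mathbb R^d$ be $\nu$-separated with $|V|=N\ge1$, and let $U$ be an $m\times d$ standard Gaussian matrix. For all $s\ge1$,*
$$\mathbb P\Big\{\min_{v\in V}\frac{\|Uv\|}{\sqrt m}>e^sN^{-1/m}\Big\}\le\frac{C_\nu}{s}.$$

For unit vectors, (F2) and a union bound show that the scale $N^{-1/m}$ is optimal.

*Proof.* Constants in this proof depend only on $\nu$. We expose the rows one at a time and regularize the surviving set before each row.

**Step 1: regularization.** Fix $M\ge1$. For nonempty $V'\subseteq V$, let $\operatorname{rad}(V')\le1$ be the radius of its smallest enclosing ball, and set
$$\Phi(V')=\log|V'|-M\operatorname{rad}(V')^2 .$$
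Call $V'$ *spread* if no nonempty subset has larger $\Phi$. Every nonempty set has a spread subset whose potential is at least its own.

Suppose $V'$ is spread, with smallest enclosing ball $B(o,\varrho)$. Let $\xi$ be a unit vector and $t>0$. Points of $V'$ with $\langle v-o,\xi\rangle\ge t$ satisfy $\|v-o-t\xi\|^2\le\varrho^2-t^2$. Comparing potentials gives
$$\#\{v\in V':\langle v-o,\xi\rangle\ge t\}\le e^{-Mt^2}|V'| .\tag{2}$$

We also need a packing bound. At most $P=25/\nu^2$ points of $V$ lie within $\nu/4$ of any subspace of dimension at most two. This follows by comparing areas, because their projections lie in a unit disc and are at least $\nu/2$ apart.

**Step 2: one row.** Let $V'$ be spread and $0<\epsilon\le1$. Assume
$$e^M\ge2P,\qquad \epsilon|V'|\ge e^{2M}.\tag{3}$$
Choose a unit vector $\hat o$ with $o\in\mathbb R\hat o$. For a standard Gaussian $u$, put $A=4(1+|\langle u,\hat o\rangle|)/\nu$. We claim that, with probability at least $1-C/M$,
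$$\#\{v\in V':|\langle u,v\rangle|\le\epsilon\}\ge\epsilon e^{-A^2}|V'| .\tag{4}$$

Discard the points within $\nu/4$ of $\mathbb R\hat o$. The remaining set $V^\circ$ has at least $|V'|/2$ points. Write each as
$$v=a_v\hat o+b_vw_v,\qquad |a_v|\le1,\quad \nu/4\le b_v\le1,$$
where $w_v\perp\hat o$ is a unit vector. For a unit $\xi\perp\hat o$, we have $b_v\langle w_v,\xi\rangle=\langle v-o,\xi\rangle$. By (2), a uniform $v\in V^\circ$ therefore satisfies
$$\mathbb P_v\{|\langle w_v,\xi\rangle|\ge t\}\le4e^{-M\nu^2t^2/16}.\tag{5}$$

Condition on $\langle u,\hat o\rangle$. The event $|\langle u,v\rangle|\le\epsilon$ now says that the standard normal $\langle u,w_v\rangle$ lies in an interval $I_v\subseteq[-A,A]$ of length at least $2\epsilon$. Its probability $p_v$ is at least $\epsilon e^{-A^2/2}/2$. Define
$$Y=\mathbb E_v\big[\mathbf 1\{\langle u,w_v\rangle\in I_v\}/p_v\big].$$
Its conditional mean is one. Its conditional variance is $\mathbb E_{v,v'}[p_{vv'}/(p_vp_{v'})-1]$, where $p_{vv'}$ is the joint probability and $v,v'$ are independent and uniform in $V^\circ$.

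Let $\rho=\langle w_v,w_{v'}\rangle$. Call the pair *degenerate* if $v'$ is within $\nu/4$ of $\operatorname{span}(\hat o,v)$. By the packing bound and (3), the fraction of degenerate pairs is at most $2P/|V'|\le\epsilon e^{-M}$. For these pairs we use $p_{vv'}/(p_vp_{v'})\le1/p_v$.

Every other pair has $1-\rho^2\ge\nu^2/16$. For such a pair, $p_{vv'}/(p_vp_{v'})$ is the mean of
$$f_\rho(x,x')=\frac1{\sqrt{1-\rho^2}}\exp\Big(\frac{2\rho xx'-\rho^2(x^2+x'^2)}{2(1-\rho^2)}\Big)$$
over independent standard normals $x,x'$ conditioned to lie in $I_v,I_{v'}$.

On this range of $\rho,x,x'$, the exponent is at most $|\rho|A^2$, and the first two $\rho$-derivatives of $\log f_\rho$ are bounded in absolute value by $CA^2$. Taylor's theorem at $\rho=0$ gives
$$f_\rho(x,x')\le1+\rho xx'+CA^4\rho^2e^{|\rho|A^2}.$$

Let $\mu_v\in[-A,A]$ be the mean of a standard normal conditioned to lie in $I_v$. We extend the linear term $\rho\mu_v\mu_{v'}$ to degenerate pairs, at a cost of at most $A^2$ each. This yields
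$$\operatorname{Var}Y\le\|\mathbb E_v\mu_vw_v\|^2+CA^4\,\mathbb E_{v,v'}\big[\rho^2e^{|\rho|A^2}\big]+e^{-M}\big(A^2+2e^{A^2/2}\big).$$

Suppose that $A^4\le M$. We bound the three terms in turn.

- By Cauchy–Schwarz and (5), the first is at most $A^2\sup_\xi\mathbb E_v\langle w_v,\xi\rangle^2\le CA^2/M$.
- By (5), $T=|\rho|\sqrt M$ has sub-Gaussian tails, so $\mathbb E[T^2e^T]\le C$. The second is therefore at most $CA^4/M$.
- The third is at most $3e^{-M/2}\le C/M$.

Chebyshev's inequality bounds the conditional probability of $Y<1/2$ by $CA^4/M$. This bound is trivial when $A^4>M$. Since $\mathbb EA^4\le C$, we obtain $\mathbb P\{Y<1/2\}\le C/M$.

When $Y\ge1/2$, at least $\epsilon e^{-A^2/2}|V'|/8$ points survive. This implies (4), because $A\ge4$.

**Step 3: all rows.** Set $M=sm/8$ and $\epsilon=e^{s/2}N^{-1/m}$. By enlarging $C_\nu$, we may assume that $s$ is large enough for $e^M\ge2P$. If $\epsilon>1$, Markov's inequality for a single $v$ gives failure probability at most $e^{-s}$. Otherwise,
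$$\Phi(V)\ge\log N-M=m\log(1/\epsilon)+3M .$$

Before row $j$, pass to a spread subset of the survivors without lowering $\Phi$. Then keep the points with $|\langle u_j,v\rangle|\le\epsilon$. Let $A_j$ be the value of $A$ for this row. Stop if (4) fails or if $\sum_{i\le j}A_i^2>M$.

Passing to a subset cannot increase the radius. Each successful row therefore lowers $\Phi$ by at most $\log(1/\epsilon)+A_j^2$. Until we stop, the spread set $V'$ entering a row satisfies
$$\log|V'|\ge\Phi(V')\ge\log(1/\epsilon)+2M,$$
so (3) holds.

By Step 2 and Markov's inequality for $\sum_jA_j^2$, the probability of stopping is at most $Cm/M=8C/s$. If we never stop, some $v$ survives all rows, and $\|Uv\|\le\epsilon\sqrt m$. ∎

### A.4 The selection law

Proposition A.2 bounds the winning loss from above. A union bound then limits which subsets can attain it.

**Theorem A.3 (Selection law).** *Assume (A1) and (A2), and take any interpolating learner. For each $\eta\in(0,1)$ there is $C_\eta=C(\eta,L)$ such that the following holds with probability tending to one over the source data. For every $n'\ge1$ and every family $\mathcal B$ of $k$-subsets,*
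$$\mathbb P\{\widehat S\in\mathcal B\mid\text{source data}\}\le\eta+e^{\eta n+C_\eta n'}\,\pi(\mathcal B).$$

*Proof.* Let $W=\sum_S\|\Delta_S\|^{-n'}$ and $r_0=\min_S\|\Delta_S\|$. Subsets with $\|\Delta_S\|\ge2^{n+1}r_0$ contribute at most $2^n2^{-(n+1)n'}r_0^{-n'}\le W/2$.

The remaining subsets fall into $n+1$ dyadic classes. One of these, $\mathcal F=\{S:r\le\|\Delta_S\|<2r\}$, has $|\mathcal F|r^{-n'}\ge W/(2n+2)$. For large $n$, Lemma A.1 with parameter $\eta/2$ extracts a separated subfamily of size
$$N\ge e^{-\eta n}Wr^{n'} .$$

Apply Proposition A.2 with $s=\max\{1,C_\nu/\eta\}$. With probability at least $1-\eta$,
$$\frac{\|U\Delta_{\widehat S}\|}{\sqrt{n'}}\le2re^sN^{-1/n'}\le\epsilon,\qquad\text{where }\epsilon=2e^{s+\eta n/n'}W^{-1/n'} .$$
By (F2), the probability that some $S\in\mathcal B$ has $\|U\Delta_S\|\le\epsilon\sqrt{n'}$ is at most
$$\sum_{S\in\mathcal B}\Big(\frac{\sqrt e\,\epsilon}{\|\Delta_S\|}\Big)^{n'}\le e^{\eta n+(s+2)n'}\pi(\mathcal B).\qquad∎$$

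**Corollary A.4 (Limits for every interpolator).** *Under the same assumptions, suppose $n'=o(n)$. Let $\Lambda_n$ bound $\max_SR_S/\min_SR_S$ with probability tending to one.*

*(a) Suppose $n'\log\Lambda_n=o(n)$. For any marking of examples determined by the source data, the marked fractions of $\widehat S$ and of the pool differ by $o(1)$ in probability.*

*(b) Suppose the clean fraction of the pool tends to $1/2$ and $\alpha<1/2$. If $\frac{n'}2\log\Lambda_n\le(\kappa(\alpha)-\varepsilon)n$ for a fixed $\varepsilon>0$, then $\mathbb P\{\widehat S\text{ is clean}\}\to0$.*

*Proof.* The distribution $\pi$ is at most $\Lambda_n^{n'/2}$ times the uniform distribution. Under the uniform distribution, a fixed deviation in (a) has probability $e^{-\Omega(n)}$ by (F4), and cleanliness in (b) has probability $e^{-\kappa(\alpha)n+o(n)}$ by Stirling's formula. Apply Theorem A.3 and let $\eta\to0$. ∎

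### A.5 The filtering threshold

To apply the selection law in the two-signal model, we need the risk of every subset up to constants.

**Lemma A.5 (Uniform risk bounds).** *In the two-signal model, with probability tending to one, all $k$-subsets $S$ and all $\delta$ satisfy*
$$c\,\frac{\delta^2J(S)}n\le R_S\le C\Big(\frac1{n^2}+\frac{\delta^2J(S)}n\Big),\qquad\text{and }R_S\ge\frac c{n^2}\text{ if }J(S)=0 .$$

*Proof.* Let $G$ and $H$ have rows $g_i$ and $h_i$. We first collect three events of probability tending to one.

- By (F1), $\|(G,H)\|_{\rm op}\le C\sqrt n$.
- By (F1) and $\gamma>1$, the spectrum of $(\lambda/D)HH^\top$ lies in $[c,C]$. The same then holds for each principal submatrix $K_S=(\lambda/D)H_SH_S^\top$.
- For a small fixed $t>0$, the uniform law of large numbers for planar strips gives $\#\{i:|\langle g_i,\xi\rangle|\le t\}\le k/2$ for all unit $\xi$. Hence $G_S^\top G_S\succeq cnI_2$ for every $S$.

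Write $\beta_S=(\theta,v)$ for the signal and nuisance coefficients. Given $\theta$, the shortest interpolating $v$ has
$$\|v\|^2=(y_S-G_S\theta)^\top K_S^{-1}(y_S-G_S\theta).$$
Minimizing $\|\theta\|^2+\|v\|^2$ gives
$$\theta-e_1=(I_2+G_S^\top K_S^{-1}G_S)^{-1}\big(-e_1+\delta G_S^\top K_S^{-1}\chi_S\big).$$

The inverted matrix has spectrum in $[cn,Cn]$, and $\|\chi_S\|^2=J(S)$. Therefore
$$\|\theta-e_1\|\le C\big(n^{-1}+\delta\sqrt{J(S)/n}\big),$$
and $\|\theta-e_1\|\ge c/n$ when $J(S)=0$. The nuisance part of the risk satisfies
$$\frac\lambda D\|v\|^2\le C\Big(\|\theta-e_1\|^2+\frac{\delta^2J(S)}n\Big).$$

Finally, interpolation gives $(G_S,H_S)\Delta_S=\delta\chi_S$, so $\delta^2J(S)\le CnR_S$. ∎

**Theorem A.6 (All-or-nothing filtering).** *In the two-signal model, let $n'\ge1$ and $\delta\ge\delta_0$ depend arbitrarily on $n$. Fix $\varepsilon>0$ and write $\kappa=\kappa(\alpha)$.*

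*(a) If $n'\log(n\delta)\le(\kappa-\varepsilon)n$, then $J(\widehat S)/k\to1/2$ in probability, and $R_{\widehat S}\ge c\delta^2$ with probability tending to one.*

*(b) If $n'\log(n\delta)\ge(\kappa+\varepsilon)n$, then $J(\widehat S)=0$ and $R_{\widehat S}\le Cn^{-2}$ with probability tending to one.*

*Proof.* Work on the event of Lemma A.5, and assume that the number $n_0$ of clean examples is within $n^{2/3}$ of $n/2$. The claims about risk follow from those about $J$.

There are $N=\binom nk$ subsets, of which $N_l=\binom{n_0}{k-l}\binom{n-n_0}l$ have $J=l$. Stirling's formula gives $N_0/N=e^{-\kappa n+o(n)}$. By continuity of the entropy, for each $\tau>0$ there is $\zeta>0$ such that, for large $n$,
$$\sum_{l\le\zeta n}N_l\le e^{\tau n}N_0 .\tag{6}$$
As before, let $W=\sum_SR_S^{-n'/2}$.

(a) Here $n'=O(n/\log n)$, so every factor $C^{n'}$ is $e^{o(n)}$. All risks lie between $cn^{-2}$ and $C\delta^2$. In particular, $W\ge N(C\delta)^{-n'}$. Taking $\tau=\varepsilon/2$ in (6) gives
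$$\pi\{J\le\zeta n\}\le e^{\tau n}\frac{N_0}N(Cn\delta)^{n'}\le e^{-\varepsilon n/2+o(n)} .$$

Every subset with $J>\zeta n$ has risk at least $c\zeta\delta^2$, and hence $\pi(S)\le e^{o(n)}/N$. Together with (F4), this gives $\pi\{|J/k-1/2|>t\}\le e^{-\Omega(n)}$ for each fixed $t>0$. Apply Theorem A.3 and let $\eta\to0$.

(b) The clean subsets give $W\ge N_0(n/C)^{n'}$. Take $\tau=\kappa/4$ in (6). Lemma A.5 yields
$$\pi\{J>\zeta n\}\le\frac N{N_0}\Big(\frac C{n\delta}\Big)^{n'},\qquad \pi\{1\le J\le\zeta n\}\le e^{\kappa n/4}\Big(\frac C{\sqrt n\,\delta}\Big)^{n'} .$$

Put $T=n'\log(n\delta)\ge(\kappa+\varepsilon)n$. Since $\delta\ge\delta_0$, we have $n'=o(T)$ and $n'\log(\sqrt n\,\delta)\ge(1/2-o(1))T$. Thus
$$e^{\eta n+C_\eta n'}\pi\{J\ge1\}\le e^{(\kappa+\eta)n-(1-o(1))T}+e^{(\kappa/4+\eta)n-(1/2-o(1))T}.$$
Both terms vanish when $\eta<\min\{\varepsilon/2,\kappa/8\}$. Apply Theorem A.3 and let $\eta\to0$. ∎

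### A.6 Bradley–Terry target loss

Let $\tilde u_j=t_ju_j$, and let $\hat b$ be a unit vector with $\Sigma^{1/2}\beta^*\in\mathbb R\hat b$. The label $t_j$ depends on $u_j$ only through $\langle u_j,\hat b\rangle$. Multiplying only the component of $u_j$ orthogonal to $\hat b$ by $t_j$ therefore gives a standard Gaussian vector $u_j^\circ$, and
$$\|\tilde u_j-u_j^\circ\|\le2|\langle u_j,\hat b\rangle| .\tag{7}$$
We first find a candidate that improves every target margin.

**Lemma A.7 (Large margins).** *Let $V$ be $\nu$-separated with $|V|=N\ge2$, and put $w_0=\log N/(4n')$. There are $c_1,C>0$ depending only on $\nu$ such that, with probability at least $1-C/w_0$, some $v\in V$ has $\langle\tilde u_j,v\rangle\ge c_1\sqrt{w_0}$ for all $j\le n'$.*

*Proof.* We may assume $w_0\ge5$. Fix $V'\subseteq V$ with $|V'|\ge\sqrt N$, and fix $w\in[w_0,\frac12\log N]$. Form at least $|V'|/(2q)$ disjoint blocks of size $q=\lceil e^{w/2}\rceil$ in $V'$.

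By (F3), for a suitable $c_1$, the maximum of $\langle u_j^\circ,v\rangle$ over a block has mean at least $3c_1\sqrt w$. By (F3) and (7), the block contains a point with $\langle\tilde u_j,v\rangle\ge c_1\sqrt w$, except with probability $3e^{-c_1^2w/8}$.

By Markov's inequality, at least half of the blocks contain such a point, except with probability $6e^{-c_1^2w/8}$. These points form a fraction at least $1/(4q)\ge e^{-w}$ of $V'$.

Now let $V_0=V$ and $V_j=\{v\in V_{j-1}:\langle\tilde u_j,v\rangle\ge c_1\sqrt{w_0}\}$. If $|V_{j-1}|\ge\sqrt N$, set
$$Y_j=\min\big\{\log(|V_{j-1}|/|V_j|),\ \tfrac12\log N\big\},$$
and otherwise set $Y_j=0$. Integrating the preceding tail bound gives $\mathbb E(Y_j-w_0)_+\le C$.

If $V_{n'}$ is empty, then $\sum_jY_j\ge\frac12\log N=2n'w_0$. This forces $\sum_j(Y_j-w_0)_+\ge n'w_0$, which has probability at most $C/w_0$. ∎

**Theorem A.8 (Selection of high-risk subsets).** *Assume (A1), (A2) and $\|\Sigma^{1/2}\beta^*\|\le L$, and take any interpolating learner. For each $\eta\in(0,1)$ there is $c=c(\eta,L)>0$ such that the following holds with probability tending to one over the source data. If $n'\le cn$ and at least $e^{\eta n}$ subsets have risk in $[r^2,4r^2]$, then*
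$$\mathbb P\{R_{\widehat S_{\rm BT}}\ge cr^2\mid\text{source data}\}\ge1-\eta .$$

*Proof.* Lemma A.1 with parameter $\eta/2$ gives at least $e^{\eta n/2}$ separated vectors $\Delta_S/(2r)$. Apply Lemma A.7 to them. For small $c$, with probability at least $1-\eta/3$, some $S_0$ satisfies
$$\langle\tilde u_j,\Delta_{S_0}\rangle\ge B:=c_2r\sqrt{n/n'}\qquad\text{for all }j,$$
where $c_2=c_2(\eta,L)>0$.

Let $a_j=t_jz_j^\top\beta^*$ and $Q=\frac1{n'}\sum_je^{2|a_j|}$. Since $\mathbb EQ\le2e^{2L^2}$, we have $Q\le6e^{2L^2}/\eta$ with probability at least $1-\eta/3$. By (F1), $\|U\|_{\rm op}\le C\sqrt n$ with probability at least $1-\eta/3$ for large $n$. Assume all three events.

Write $\ell(x)=\log(1+e^{-x})$ and $\Delta=\Delta_{\widehat S_{\rm BT}}$. Since $\ell$ is decreasing, comparison with $S_0$ gives
$$\sum_j\ell\big(a_j+\langle\tilde u_j,\Delta\rangle\big)\le\sum_j\ell(a_j+B).$$
Put $\omega_j=-\ell'(a_j+B)=\sigma(-a_j-B)>0$. By convexity of $\ell$,
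$$B\|\omega\|_1\le\sum_j\omega_j\langle\tilde u_j,\Delta\rangle\le\|\omega\|_2\,\|U\|_{\rm op}\,\|\Delta\| .$$

The function $\log\sigma$ is 1-Lipschitz, so $\omega_j/\sigma(-B)\in[e^{-|a_j|},e^{|a_j|}]$. Using Jensen's inequality for the second bound below, we get
$$\|\omega\|_2\le\sigma(-B)\sqrt{n'Q},\qquad \|\omega\|_1\ge\sigma(-B)\,n'Q^{-1/2}.$$
Therefore
$$\|\Delta\|\ge\frac{B\sqrt{n'}}{Q\,\|U\|_{\rm op}}\ge\frac{c_2r}{CQ}.$$
The claim follows after decreasing $c$. ∎

**Corollary A.9 (Filtering needs order $n$ preferences).** *Consider the two-signal model.*

*(a) For each $\eta\in(0,1)$ there is $c>0$ such that, for all large $n$, all $n'\le cn$ and all $\delta\ge\delta_0$,*
$$\mathbb P\big\{J(\widehat S_{\rm BT})\ge cn\ \text{ and }\ R_{\widehat S_{\rm BT}}\ge c\delta^2\big\}\ge1-\eta .$$

*(b) For all large $n$ and all $n'\ge2n$,*
$$\liminf_{\delta\to\infty}\mathbb P\{J(\widehat S_{\rm BT})=0\}\ge1-0.98^n-e^{-2(1/2-\alpha)^2n}.$$

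*Proof.* (a) By (F4) and Lemma A.5, with probability tending to one, at least half of all subsets have risk in $[c\delta^2,C\delta^2]$. Boundedly many intervals $[r^2,4r^2]$ with $r^2\ge c\delta^2$ cover this range. One of them contains the risks of at least $e^{\operatorname{Ent}(\alpha)n/2}$ subsets.

Theorem A.8 with parameter $\min\{\eta,\operatorname{Ent}(\alpha)\}/2$ gives the risk bound. The upper bound in Lemma A.5 then gives $J(\widehat S_{\rm BT})\ge cn$ for large $n$. All probability bounds used here are uniform in $\delta$.

(b) We follow the argument of [DFA+26]. The fit $\beta_S$ is affine in $\delta$ with slope $X_S^\dagger\chi_S$. This slope is zero for clean subsets and almost surely nonzero for contaminated ones.

A fixed nonzero vector has nonnegative margin on a target pair with probability at most
$$\mathbb E\,\sigma(|g_1|)\le\sigma\big(\sqrt{2/\pi}\big)<0.7,$$
where we used concavity of $\sigma$ on $[0,\infty)$. Except with probability $2^n0.7^{2n}=0.98^n$, every contaminated slope therefore has a negative margin on some target pair.

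On this event, all contaminated losses diverge as $\delta\to\infty$, while clean losses do not depend on $\delta$. By Hoeffding's inequality, a clean $k$-subset exists except with probability $e^{-2(1/2-\alpha)^2n}$. Fatou's lemma completes the proof. ∎
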